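\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cheb}{\operatorname{Cheb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\begin{document}

\title{Horizontal and Vertical Difficulty Multiply: The Optimal Round Trade-off in Three-Tier Hybrid Federated Learning of Convex Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid federated learning for e-health, each record is split between a hospital and a wearable device, and the records are split among hospitals. Training uses three kinds of communication: global aggregation, intermediate result exchange, and local aggregation over devices. We determine the entire worst-case trade-off among them, up to absolute constants, for linear models with smooth convex losses and non-iid groups. Let $h^2$, $v^2$ and $w^2$ be condition numbers for the heterogeneity of the groups, the correlation between the two feature sets, and the device features. Let $T$ be the iteration count of accelerated gradient descent on perfectly conditioned features. Three nested preconditioning schedules use, up to constants,
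\[
T\,(h,\;hv,\;hvw),\qquad T\,(hv,\;v,\;hvw),\qquad T\,(v(h+w),\;v,\;vw)
\]
global, exchange and local rounds. We prove that every protocol needs at least a constant multiple of one of these triples. The lower bound allows arbitrary messages and unlimited computation. It assumes an even number of groups, condition numbers at least $100$, small target error, high dimension $d$, a schedule fixed in advance, edge nodes that see only the sum of their devices' replies, and total traffic of at most $d^{3/2}/\mathrm{poly}(hvwT)$ bits. In particular, a protocol can attain the horizontal rate $hT$ or the vertical rate $vT$, but it must then pay the product $hvT$ on the other link. In the same setting we obtain the optimal schedule for any round prices. We also show that the best ratio of global to local aggregation intervals is, up to constants in the cost, either $1$ or $vw$.
\end{abstract}

\section{Introduction}
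\IEEEPARstart{M}{edical} prediction increasingly draws on two sources at once: examinations recorded by hospitals, and measurements taken by the devices that patients wear. Neither source is easy to move, and a single hospital rarely has enough patients to train a good model alone. Federated learning is meant to train on such data where it lies.

Yu, Shen, Wang, Zhang and Zhao~\cite{Yu} observed that this data has three tiers. Patients are divided among hospitals. The features of each patient are divided between a hospital and a device. The device features are divided again, with one record per device. Their Hybrid Stochastic Gradient Descent (HSGD) algorithm has one communication phase for each tier. It aggregates globally every $P$ iterations, and it aggregates locally and exchanges intermediate results every $Q$ iterations. By minimizing a convergence upper bound for iid groups, they recommend $P=Q$.

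An upper bound for one algorithm leaves three questions open. First, what does it cost to combine Horizontal Federated Learning (HFL) with Vertical Federated Learning (VFL)? Local computation makes HFL fast when the groups are similar, and it makes VFL fast when the feature sets are weakly correlated. One would like to keep both gains. Second, can cheap rounds on one tier replace expensive rounds on another, and at what rate? Third, is $P=Q$ right for the learning problem itself? Each question needs a lower bound that counts the tiers separately and applies to all protocols.

In this paper, we answer these questions for linear models with smooth convex losses, such as least squares and logistic regression. Our main contributions are as follows.
\begin{itemize}
\item We give a Nested Chebyshev Preconditioning (NCP) algorithm with three nesting orders. It attains the three triples in the abstract on non-iid data with one record per device (Theorem~\ref{thm:upper}). Its ingredients are classical.
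\item Our main result is that nothing else is possible, up to absolute constants (Theorem~\ref{thm:lower} and Corollary~\ref{cor:region}). The bound is tight simultaneously in the three condition numbers, the curvature of the loss, and the accuracy. It holds in high dimension, for an even number of groups, condition numbers at least $100$ and small error. It covers all randomized protocols with a fixed schedule, summed device replies and at most $d^{3/2}/\mathrm{poly}(hvwT)$ bits of traffic.
\item One part of the lower bound is a product law: global and exchange rounds together number $\Omega(hvT)$, although $O(hT)$ of the former or $O(vT)$ of the latter suffice. This part survives even if the edge nodes receive all raw device data and the traffic grows to $d^2/\mathrm{poly}(hvT)$ bits.
\item In the setting of the lower bound, we derive the least training cost for any prices of the three rounds, and the optimal number of rounds for every ratio $P/Q$ (Propositions~\ref{prop:cost} and~\ref{prop:ratio}). The choice $P=Q$ is optimal up to a constant when global rounds are cheap enough. Otherwise it can lose a factor of order $v\max\{1,w/h\}$.
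\end{itemize}
These are worst-case results for convex models. They do not cover the non-convex networks trained in~\cite{Yu}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} describes NCP, and Section~\ref{sec:analysis} states the matching bounds. Section~\ref{sec:strategies} turns them into scheduling strategies, and Section~\ref{sec:conclusion} concludes. The theorems are proved in Appendix~\ref{app}.

\section{Related Works}\label{sec:related}
\textbf{HFL.} Federated averaging~\cite{McMahan} saves rounds through local steps. When local Hessians are similar, local systems can serve as preconditioners~\cite{DANE,DiSCO,GIANT}. Arjevani and Shamir~\cite{AS} proved matching round lower bounds for quadratics under a span assumption on the algorithm. Without that assumption they treated one round, and they asked for bounds on multiple rounds. \textit{These results involve one kind of round, so they contain no trade-off between tiers.}

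\textbf{VFL.} FedBCD~\cite{FedBCD} takes several local steps between exchanges of intermediate results. Chen, Luo and Zhang~\cite{CLZ} proved tight round bounds for feature-partitioned data, again under a span assumption. \textit{In these settings the samples are not partitioned as well.}

\textbf{Combinations of HFL and VFL.} Algorithms for doubly partitioned data include block splitting~\cite{PB}, tiered coordinate descent~\cite{TDCD}, HyFDCA~\cite{HyFDCA} and HSGD~\cite{Yu}. Recent work on mixed affine constraints~\cite{Mixed,Cross} studies optimal decentralized first-order methods for formulations that include HFL and VFL. Its bounds use condition numbers of the objective, the network and the constraints. Sliding methods~\cite{Lan,Kovalev,Bylinkin} aim to give each oracle or group of clients its own complexity, with constants measured in one fixed norm. \textit{For the relative constants studied here, we show that such a separation is impossible.}

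\textbf{Tools.} Nested Chebyshev preconditioners come from numerical linear algebra~\cite{AV,ST}, and the averaging of local inverses from~\cite{DANE,GIANT}. Our two simplest hard instances adapt the alternating chains of~\cite{AS,CLZ}. To handle arbitrary messages we use a continuous form of pointer chasing~\cite{NW,MYZ}. One of our parties knows a composition of other parties' maps, as in the collapsing protocols of~\cite{BC}. We weaken its messages by running many instances at once, an idea from lower bounds for algorithms with advice~\cite{CGLQ}.

In summary, earlier lower bounds concern one direction of partitioning or a restricted family of methods. We know of no earlier determination of the joint round requirements of the three tiers.

\section{Hybrid Federated Learning}\label{sec:model}
\subsection{E-health System Model}
We use the architecture of~\cite{Yu}. There are $M$ groups. Group $m$ has a hospital, an edge node and $K_m$ devices. Put $K=\sum_mK_m$ and $p_m=K_m/K$. Record $n$ of group $m$ has features $x^{(m,n)}=(x_1^{(m,n)},x_2^{(m,n)})\in\R^{d_1}\times\R^{d_2}$ and a loss $f_{m,n}:\R\to\R$ that incorporates its label. The hospital holds $x_1^{(m,n)}$, device $n$ holds $x_2^{(m,n)}$, and both know $f_{m,n}$. Edge nodes hold no data.

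\subsection{Hybrid Federated Learning Framework}
A protocol is a sequence of rounds of three kinds.

\textbf{Global aggregation.} Through the cloud, every hospital sends a message to all hospitals, and every edge node sends a message to all edge nodes. The two sides are served separately. Relaying from one side to the other takes an exchange round as well.

\textbf{Intermediate result exchange.} In every group, the hospital and the edge node send each other a message.

\textbf{Local aggregation.} Every edge node broadcasts a message to its devices. Each device replies, and the edge node learns the sum of the replies, as in secure aggregation~\cite{SecAgg}. Revealing only the sum is what keeps this tier federated, since the gradient on one record is a multiple of that record.

Messages within a global or exchange round are simultaneous. Any message may be an arbitrary function of the sender's data, the messages it has received, and shared or private randomness. The \emph{schedule} lists the kinds of the rounds and the message lengths. It is fixed in advance from the public parameters, and it need not be periodic. We write $R_g$, $R_e$ and $R_l$ for the numbers of global, exchange and local rounds. At the end, hospital $1$ outputs $\hat\theta_1\in\R^{d_1}$ and edge node $1$ outputs $\hat\theta_2\in\R^{d_2}$.

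The \emph{traffic} is the total number of bits over all rounds and groups. A broadcast is counted once. Device replies lie in an abelian group with $2^b$ elements, and their sum is counted as $b$ bits.

\subsection{Problem Formulation}
The objective and the Gram matrices are
\[
F(\theta)=\frac1K\sum_{m,n}f_{m,n}\big(\langle x^{(m,n)},\theta\rangle\big),\qquad
H_m=\frac1{K_m}\sum_nx^{(m,n)}(x^{(m,n)})^{\mathrm T}.
\]
Let $A_m$ and $C_m$ be the hospital and device diagonal blocks of $H_m$, and let $D_m=A_m\oplus C_m$. The averages of these matrices with weights $p_m$ are $H$, $A$, $C$ and $D$. A ridge term can be included through extra public records.

\begin{assumption}\label{as:loss}
Each loss is twice differentiable with $1/\kappa_f\le f_{m,n}''\le1$, where $\kappa_f\in[1,\infty]$, and $F$ has a minimizer $\theta^*$.
\end{assumption}

\begin{assumption}\label{as:data}
For every $m$, the matrix $H_m$ is positive definite and
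\[
\text{(a)}\ \ H\preceq\kappa_HH_m,\qquad
\text{(b)}\ \ D_m\preceq\kappa_VH_m,\qquad
\text{(c)}\ \ \mu I\preceq C_m\preceq\kappa_W\mu I.
\]
\end{assumption}

Condition (a) bounds the covariate shift between a group and the population. The least $\kappa_V$ in (b) is $1/(1-\rho)$, where $\rho$ is the largest uncentered canonical correlation between the two feature sets in any group. Condition (c) is needed because a device with one record cannot whiten its features. The hospital features may be arbitrarily ill-conditioned, and no similarity of labels across groups is assumed.

The sizes, the constants above and the target $\varepsilon\in(0,1]$ are public. A protocol is \emph{$\varepsilon$-accurate} if, on every instance with these parameters,
\[
\E F(\hat\theta)-F(\theta^*)\le\varepsilon\|\theta^*\|_H^2 .
\]
Here $\|\theta^*\|_H^2=\theta^{*\mathrm T}H\theta^*$ is the mean squared optimal score. Throughout,
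\[
h=\sqrt{\kappa_H},\quad v=\sqrt{\kappa_V},\quad w=\sqrt{\kappa_W},\quad
T=\sqrt{\kappa_f}\,\ln\big(1+(\varepsilon\kappa_f)^{-1/2}\big).
\]
The quantity $T$ increases with $\kappa_f$. It is $\Theta(\ln(2/\varepsilon))$ for least squares, and we give it the limiting value $\varepsilon^{-1/2}$ when $\kappa_f=\infty$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

\section{Nested Chebyshev Preconditioning Algorithm}\label{sec:alg}
Call a symmetric matrix $S$ an \emph{approximate inverse} of $\Phi\succ0$ if $\frac12\Phi^{-1}\preceq S\preceq\frac32\Phi^{-1}$. Suppose we have only a symmetric $S$ with $\lambda_-\Phi^{-1}\preceq S\preceq\lambda_+\Phi^{-1}$, for known $\lambda_\pm>0$. Chebyshev iteration turns it into an approximate inverse $\Cheb(\Phi,S)$. Applying this operator takes $O(\sqrt{\lambda_+/\lambda_-})$ products with $\Phi$ and $S$ (Lemma~\ref{lem:cheb}).

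NCP uses this device once for each tier, as shown in Algorithm~\ref{alg}. The intervals $[\lambda_-,\lambda_+]$ are given in the proof of Theorem~\ref{thm:upper}. The operators are applied to vectors and are never formed. Order~1 solves a vertical problem in each group before averaging. Order~2 solves a horizontal problem on each side before exchanging. Order~3 differs from order~2 in treating all devices as one pool.

\begin{algorithm}[h]
\caption{NCP algorithm}\label{alg}
\KwIn{an order $i\in\{1,2,3\}$ and the public parameters}
$S_m=A_m^{-1}\oplus\Cheb(C_m,I)$ for each group $m$\;
Order 1: $S=\Cheb\big(H,\ \sum_mp_m\Cheb(H_m,S_m)\big)$\;
Order 2: $S=\Cheb\big(H,\ \Cheb(D,\sum_mp_mS_m)\big)$\;
Order 3: $S=\Cheb\big(H,\ \Cheb(A,\sum_mp_mA_m^{-1})\oplus\Cheb(C,I)\big)$\;
From $\theta=0$, run Nesterov's method with gradient step $y\mapsto y-\frac23S\nabla F(y)$\;
\eIf{$\varepsilon\kappa_f\ge1$}{use one epoch of $\lceil\sqrt{6/\varepsilon}\rceil$ steps\;}
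{use $1+\lceil\log_4(1/(\varepsilon\kappa_f))\rceil$ epochs of $\lceil7\sqrt{\kappa_f}\rceil$ steps, restarting after each\;}
\end{algorithm}

\section{Communication Complexity Analysis}\label{sec:analysis}
Define
\[
r_1=(h,\,hv,\,hvw),\qquad r_2=(hv,\,v,\,hvw),\qquad r_3=(v(h+w),\,v,\,vw).
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:loss}--\ref{as:data}, NCP with order $i$ is $\varepsilon$-accurate and has $(R_g,R_e,R_l)=O(Tr_i)$ in each coordinate. Each message in group $m$ consists of $O(d_1+d_2+K_m)$ real numbers.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $M$ be even, $\kappa_H,\kappa_V,\kappa_W\ge100$, $\kappa_f\in[1,\infty]$, $\mu=1$ and $\varepsilon\le\varepsilon_0$. Let $d_1=d_2=d\ge(hvwT)^4/c$ and $K_m=4d$. Every $\varepsilon$-accurate protocol with traffic at most $c\,d^{3/2}/(hvwT)^5$ satisfies
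\begin{gather}
R_g\ge c\,hT,\qquad R_e\ge c\,vT,\qquad R_g+R_e\ge c\,hvT,\label{eq:two}\\
R_l\ge c\,vwT,\qquad R_g+\frac{R_l}{\min\{h,w\}}\ge c\,v\max\{h,w\}\,T.\label{eq:three}
\end{gather}
The bounds~\eqref{eq:two} remain true if each edge node is given the raw data of its devices, and the global and exchange rounds carry up to $c\,d^2/(hvT)^4$ bits.
\end{theorem}

\begin{corollary}\label{cor:region}
Every protocol in the first part of Theorem~\ref{thm:lower} has $(R_g,R_e,R_l)\ge\frac c4Tr_i$ in each coordinate, for at least one $i\in\{1,2,3\}$.
\end{corollary}
\begin{proof}
If $R_g\ge\frac c2v\max\{h,w\}T$, take $i=3$. Otherwise~\eqref{eq:three} gives $R_l\ge\frac c2hvwT$. By~\eqref{eq:two}, either $R_e\ge\frac c2hvT$ and we take $i=1$, or $R_g\ge\frac c2hvT$ and we take $i=2$.
\end{proof}

The two theorems match in bits as well as in real arithmetic. Fix $M$, the four condition numbers and $\varepsilon$. Suppose that $K$, the features, $|f'_{m,n}(0)|$, $\|H_m^{-1}\|$ and $1/\|\theta^*\|_H$ are polynomially bounded in $d$, as they are in our hard instances. Then NCP has a fixed number of steps, each with polynomially bounded values and Lipschitz constant. Running it with target $\varepsilon/2$ and $O(\log d)$-bit numbers therefore preserves the guarantee. For $K=4Md$ its traffic is $O(d\log d)$, with constants depending on the fixed parameters. This is within the budget of Theorem~\ref{thm:lower} for large $d$.

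The hard instances are ladders of resistors. Each cell of a ladder has a strong shortcut, present in only half of the groups, and a weak detour through the devices. The shortcuts alternate between the two halves. The detours keep the groups $h^2$-similar, and they are weak enough to respect $\kappa_V$. The solution nevertheless decays slowly, since the pooled data contains every shortcut. A protocol can use the next shortcut only by changing groups, which takes a global round. Otherwise it must walk the detour, which takes exchange and local rounds. Random rotations along the resistors enforce this choice for arbitrary messages.

\section{Adaptive Strategies for Minimizing Communication Cost}\label{sec:strategies}
Let $t_g,t_e,t_l\ge0$ be the prices of the three kinds of round, for example their latencies. The cost of a schedule is $t_gR_g+t_eR_e+t_lR_l$. This section works in the setting of the first part of Theorem~\ref{thm:lower}, with upper bounds understood as in Theorem~\ref{thm:upper}.

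\subsection{Adaptive Strategy 1 for Choosing the Nesting Order}
\begin{proposition}\label{prop:cost}
The least cost of an $\varepsilon$-accurate protocol is $\Theta\big(T\min_i\langle(t_g,t_e,t_l),r_i\rangle\big)$. None of the three orders can be omitted.
\end{proposition}
\begin{proof}
The formula follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:region}. Order~1 beats both others by an unbounded factor for prices $(1,0,0)$ and large $v$. Order~3 does so for prices $(0,0,1)$ and large $h$. For prices $(1,h,0)$, the three costs have orders $h^2vT$, $hvT$ and $v(h+w)T$. So order~2 does so when $1\ll h\ll w$.
\end{proof}

\textit{Adaptive strategy 1}: Evaluate the three inner products and run the cheapest order. Interleaving the orders, or changing the algorithm, can save at most a constant factor in the worst case.

\subsection{Adaptive Strategy 2 for Setting the Ratio of Aggregation Intervals}
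HSGD uses local aggregation and exchange equally often. To model this, call a schedule \emph{$\Lambda$-periodic} if it consists of $R$ blocks, each with one local round and one exchange round, and has a global round after every $\Lambda$-th block. Thus the integer $\Lambda$ plays the role of $P/Q$. Messages and local computation remain arbitrary.

\begin{proposition}\label{prop:ratio}
The least number of blocks in an $\varepsilon$-accurate $\Lambda$-periodic protocol is
\[
\Theta\big(T\min\{\Lambda v\max\{h,w\},\ h(vw+\Lambda)\}\big).
\]
Up to a constant factor, the cost is minimized by $\Lambda=1$ if $t_g\le\min\{h,w\}(t_e+t_l)$, and by $\Lambda=\lceil vw\rceil$ otherwise.
\end{proposition}
\begin{proof}
Any protocol fits into a $\Lambda$-periodic schedule with at most $\Lambda R_g+R_e+R_l$ blocks, by leaving unused rounds empty. Orders~3 and~1 give the two upper bounds. Conversely, $R_e=R_l=R$ and $R_g\le R/\Lambda$. Hence~\eqref{eq:two} gives $R\ge c\Lambda hT$, and~\eqref{eq:three} gives $R\ge\frac c2T\min\{\Lambda v\max\{h,w\},hvw\}$. These imply the lower bound.

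Put $t=t_e+t_l$. The cost is $\Theta(R(t_g/\Lambda+t))$. For the first expression in the minimum, this is smallest at $\Lambda=1$, where it has order $Tv\max\{h,w\}(t_g+t)$. For the second, it is always $\Omega(T(ht_g+hvwt))$, and this order is attained at $\Lambda=\lceil vw\rceil$. If $t_g\le\min\{h,w\}t$, the first of these two values is at most twice the second. Otherwise the second is at most twice the first.
\end{proof}

\textit{Adaptive strategy 2}: Use $P=Q$ while a global round costs at most $\min\{h,w\}$ blocks. Beyond that price, move directly to $P/Q\approx vw$. A ratio between $1$ and $\min\{h,w\}$ does not lower the order of the number of global rounds at all. When only global rounds are charged, $P=Q$ loses a factor $\Theta(v\max\{1,w/h\})$.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants, the worst-case round requirements of three-tier hybrid federated learning for smooth convex linear models. The result holds in high dimension, for fixed schedules with summed device replies and bounded traffic. The achievable region has three corners, and each is reached by nesting classical iterations in a suitable order. The difficulties of the tiers multiply, and the designer chooses only which link pays the product. It remains open to extend~\eqref{eq:three} to nearly quadratic traffic, and to find the corresponding region for non-convex split networks.

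\appendices
\section{}\label{app}
\subsection{Proof of Lemmas}
\begin{lemma}\label{lem:cheb}
Let $\Phi\succ0$, and let $S$ be symmetric with $\lambda_-\Phi^{-1}\preceq S\preceq\lambda_+\Phi^{-1}$ and $\lambda_->0$. There is a polynomial $p$ of degree less than $\lceil\sqrt{\lambda_+/\lambda_-}\rceil$, depending only on $\lambda_\pm$, such that $\Cheb(\Phi,S):=p(S\Phi)S$ is an approximate inverse of $\Phi$.
\end{lemma}
\begin{proof}
The case $\lambda_+=\lambda_-$ is trivial. Otherwise let $\kappa=\lambda_+/\lambda_-$ and $r=\lceil\sqrt\kappa\rceil$. Let $1-tp(t)$ be the Chebyshev polynomial of degree $r$ for $[\lambda_-,\lambda_+]$, scaled to equal $1$ at $0$. On that interval its modulus is at most $2(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^r\le2e^{-2}<\frac12$. The matrix $\Psi=\Phi^{1/2}S\Phi^{1/2}$ has spectrum in the interval, and $\Phi^{1/2}p(S\Phi)S\Phi^{1/2}=\Psi p(\Psi)$.
\end{proof}

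\textbf{Distance from uniformity.} Let $N\ge4$ and $1\le g<N$. A \emph{frame} is an $N\times g$ matrix with orthonormal columns. A \emph{uniform} frame has the law of the first $g$ columns of a Haar matrix in $SO(N)$. Unit vectors are the case $g=1$. Put $\dist(V,V')=\frac1g\sum_s|Ve_s-V'e_s|$. For a random frame $V$ and a random variable $Z$, define
\[
\varphi(V\mid Z)=\min\{\E\dist(V,V'):\ V'\text{ is uniform and independent of }Z\},
\]
where the minimum is over couplings. This is the mean Wasserstein-1 distance between the conditional law of $V$ and the uniform law. An optimal $V'$ can be drawn from $(V,Z)$ and fresh randomness.

Enlarging $Z$ can only increase $\varphi$. Adding a variable that is independent of $V$ given $Z$ leaves $\varphi$ unchanged. Also $\varphi(V\mid Z)\le\E\dist(V,V')+\varphi(V'\mid Z)$ for every random frame $V'$.

We use Talagrand's transport inequality on $SO(N)$. In the Frobenius metric this group has Ricci curvature $(N-2)/4$~\cite{Meckes}. Hence, by~\cite{OV}, every law $\pi$ on it satisfies
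\begin{equation}\label{eq:T2}
W_2^2(\pi,\text{Haar})\le\frac{8}{N-2}\KL(\pi\,\|\,\text{Haar})\le\frac{16}{N}\KL(\pi\,\|\,\text{Haar}).
\end{equation}
The inequality tensorizes and passes to $1$-Lipschitz images. So it also holds when the reference law is that of several independent uniform frames. Information is measured in nats.

\begin{lemma}\label{lem:step}
Let $G$ be Haar in $SO(N)$, and let $Z,X$ be jointly distributed with $G$. Let the frame $V$ be a function of $(Z,X)$, and let $Y$ be a function of $(Z,G)$. Put $J=I(G;X\mid Z)$ and $J'=I(G;Z,Y)$. Then
\[
\varphi(GV\mid Z,X,Y)\le\varphi(V\mid Z)+18\sqrt{\frac{J}{gN}}+18\frac{\sqrt{J'}}N .
\]
\end{lemma}
\begin{proof}
Draw an optimal $V'$ for $\varphi(V\mid Z)$ and append it to $X$. This does not change $J$, and $\dist(GV,GV')=\dist(V,V')$. It therefore suffices to treat a uniform $V$ that is independent of $Z$.

Put $t=\lfloor N/g\rfloor$, so $N/2\le tg\le N$. Given $(Z,G)$, draw independent copies $X^1,\dots,X^t$ from the conditional law of $X$. Let $W=[V^1\cdots V^t]$ collect their frames. By convexity, the divergence of the law of $W$ from that of independent uniform frames is at most
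\[
t\,I(V;Z,G)=t\,I(V;G\mid Z)\le tJ.
\]
By~\eqref{eq:T2}, we can use $W$ and fresh randomness to draw independent uniform frames $\tilde W=[\tilde V^1\cdots\tilde V^t]$ with $\E\|W-\tilde W\|_F^2\le16tJ/N$.

Let $\mathcal Y=(Z,Y,X^1,\dots,X^t,\tilde W)$. Since $Y$ is a function of $(Z,G)$, and the copies are independent given $(Z,G)$,
\[
I(G;\mathcal Y)=J'+I(G;X^1,\dots,X^t\mid Z,Y)\le J'+I(G;X^1,\dots,X^t\mid Z)\le J'+tJ.
\]
Apply~\eqref{eq:T2} conditionally on $\mathcal Y$. This gives a Haar matrix $\tilde G$, independent of $\mathcal Y$, with $\E\|G-\tilde G\|_F^2\le16(J'+tJ)/N$.

We claim that $\E\|\tilde W\|_{\rm op}^2\le10$. A standard Gaussian $N\times g$ matrix has a polar decomposition into a uniform frame and an independent positive factor $\Sigma$. By symmetry, $\E\Sigma=\bar sI$ for a scalar $\bar s$. We have $\E\tr\Sigma^2=Ng$ and $\E\tr\Sigma^4=Ng(N+g+1)$. H\"older's inequality then gives $\bar s\ge N/\sqrt{N+g+1}\ge\sqrt{N/2}$. Thus $\bar s\tilde W$ is a conditional expectation of a standard Gaussian $N\times tg$ matrix $\Gamma$. The operator norm of $\Gamma$ has mean at most $2\sqrt N$ and variance at most $1$~\cite{DS}. Jensen's inequality gives $\E\|\tilde W\|_{\rm op}^2\le(4N+1)/\bar s^2\le10$.

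Each $\tilde G\tilde V^s$ is uniform and independent of $\mathcal Y$. Each $(Z,G,Y,X^s)$ has the law of $(Z,G,Y,X)$. Averaging over $s$ and using Cauchy--Schwarz,
\begin{align*}
\varphi(GV\mid Z,X,Y)&\le\frac{\E\|GW-\tilde G\tilde W\|_F}{\sqrt{tg}}
\le\frac{\E\|W-\tilde W\|_F+\E\big[\|G-\tilde G\|_F\|\tilde W\|_{\rm op}\big]}{\sqrt{tg}}\\
&\le\frac{4\sqrt{tJ}+4\sqrt{10}\sqrt{J'+tJ}}{\sqrt{Ntg}}
\le18\sqrt{\frac J{gN}}+18\frac{\sqrt{J'}}N.\qedhere
\end{align*}
\end{proof}

\textbf{Chasing a vector.} There are $k$ \emph{cells}. Cell $j$ consists of $\ell$ \emph{factors} $G_{j,1},\dots,G_{j,\ell}$, and all factors are independent and Haar in $SO(N)$. Put
\[
U_j=G_{j,\ell}\cdots G_{j,1},\qquad q_j=U_j\cdots U_1e_1 .
\]
A \emph{phased transcript} is a sequence of messages of fixed lengths, with at most $\bar B$ bits in all. It is divided into phases $2,\dots,k$, which may be empty. Phase $j$ may contain:
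\begin{itemize}
\item any number of \emph{free} messages, each a function of the earlier messages and of the cells whose parity is opposite to that of $j$;
\item at most $\ell-1$ \emph{batches} of consecutive messages. Each message in a batch is a function of the messages before the batch and of one factor, taken from a cell with the parity of $j$.
\end{itemize}
Let $\Pi_j$ be the transcript through phase $j$, with $\Pi_1$ empty. Let $\mathcal C_{<j}$ denote the cells before $j$.

\begin{lemma}\label{lem:chase}
For every phased transcript and every $j\le k$,
\[
\varphi(q_j\mid\Pi_j,\mathcal C_{<j})\le(j-1)\delta,\qquad\delta=51\,\ell\sqrt{\bar B}\,N^{-3/4}.
\]
If $\ell=1$, one may take $\delta=18\sqrt{\bar B}/N$. For even $j$, the same bound holds with all odd cells added to the conditioning.
\end{lemma}
\begin{proof}
Each message depends on earlier messages and on cells of one parity. So the odd and even cells remain independent given any prefix of the transcript and any collection of whole cells. This proves that the last assertion follows from the first.

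We use induction on $j$. The vector $q_1$ is uniform. For $j\ge2$ put $Z=(\Pi_{j-1},\mathcal C_{<j-1})$. Let $\mathcal A$ consist of cells $j-1,j+1,\dots$, and let $\mathcal B$ consist of cells $j,j+2,\dots$. These are independent given $Z$. Draw an optimal $q'$ for $\varphi(q_{j-1}\mid Z)$. Since $q_{j-1}$ is a function of $(Z,\mathcal A)$, the pair $(\mathcal A,q')$ is independent of $\mathcal B$ given $Z$. Let $\Pi'$ be the messages of phase $j$. The triple $(Z,\mathcal A,\Pi')$ determines $(\Pi_j,\mathcal C_{<j})$, and $|q_j-U_jq'|=|q_{j-1}-q'|$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\varphi(U_jq'\mid Z,\mathcal A,\Pi')\le\delta.
\end{equation}

Earlier messages may have made the factors of cell $j$ dependent. To dilute this dependence, we run phase $j$ many times. Put $g=\lfloor\sqrt N\rfloor$, and draw a uniform frame $V_0$ independently of everything else. For each $s\le g$, use fresh randomness to draw $\mathcal A^s$ from the law of $\mathcal A$ given $Z$ and $q'=V_0e_s$. Run phase $j$ on $(Z,\mathcal A^s,\mathcal B)$ for each $s$. The tuple $(Z,\mathcal B,V_0e_s,\mathcal A^s)$ has the law of $(Z,\mathcal B,q',\mathcal A)$, so every run has the original law.

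Put $V_i=G_{j,i}V_{i-1}$, and define
\[
Z_1=(Z,V_0,\mathcal A^1,\dots,\mathcal A^g),\qquad
Z_{i+1}=(Z_i,\ G_{j,i},\ \text{batch $i$ of all runs})\quad(1\le i<\ell).
\]
Missing batches are empty. In each run, $Z_i$ determines all messages before batch $i$, and $Z_\ell$ determines all messages.

First apply Lemma~\ref{lem:step} with $G=G_{j,1}$, $V=V_0$, $X=(V_0,\mathcal A^1,\dots,\mathcal A^g)$ and trivial $Y$. Here $J=0$, $J'\le\bar B$ and $\varphi(V_0\mid Z)=0$. So $\varphi(V_1\mid Z_1)\le18\sqrt{\bar B}/N$.

For $1\le i<\ell$, apply the lemma with $Z_i$ in place of $Z$, with $G=G_{j,i+1}$ and $V=V_i$. Let $X$ consist of all the other factors in $\mathcal B$. Let $Y$ be the messages in batch $i$, over all runs, that use $G$. Then $V_i$ is a function of $(Z_i,X)$, $Y$ is a function of $(Z_i,G)$, and $(Z_i,X,Y)$ determines $Z_{i+1}$.

Each item added between $Z_1$ and $Z_i$ is a function of the current conditioning and of either $G$ or $X$. Conditioning on such an item cannot increase the mutual information between $G$ and $X$. Hence
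\[
J\le I(G;X\mid Z_1)=I(G;X\mid Z)\le I(G;\Pi_{j-1}\mid X,\mathcal C_{<j-1})\le\bar B.
\]
The pair $(Z_i,Y)$ is determined by $\mathcal C_{<j-1}$, the factors $G_{j,1},\dots,G_{j,i-1}$, the fresh randomness, and at most $(g+1)\bar B$ message bits. Everything in this list except the bits is jointly independent of $G$. So $J'\le(g+1)\bar B$, and
\[
\varphi(V_{i+1}\mid Z_{i+1})\le\varphi(V_i\mid Z_i)+18\sqrt{\frac{\bar B}{gN}}+18\frac{\sqrt{(g+1)\bar B}}N
\le\varphi(V_i\mid Z_i)+\frac{51\sqrt{\bar B}}{N^{3/4}}.
\]
Thus $\varphi(V_\ell\mid Z_\ell)\le\delta$. Column $s$ of $V_\ell$ is $U_jV_0e_s$, and $Z_\ell$ determines $Z$, $\mathcal A^s$ and the messages of run $s$. Averaging over the columns gives~\eqref{eq:goal}.
\end{proof}

\textbf{Four networks.} In the construction and in the proof of Theorem~\ref{thm:lower}, we let $h,v,w$ denote the integers $\lfloor\sqrt{\kappa_H}/5\rfloor$, $\lfloor\sqrt{\kappa_V}/5\rfloor$ and $\lfloor\sqrt{\kappa_W}/5\rfloor$. They are at least $2$ and within a factor $10$ of their earlier values.

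Half of the groups, including group $1$, have type $1$, and the others have type $2$. ``Type $j$'' means the type with the parity of $j$. A network has hospital vertices and device vertices. Among them are \emph{terminals} $z_0,\dots,z_k$, where $k$ is even. Each resistor is directed, has a conductance, and carries an orthogonal matrix. It is present in both types unless stated otherwise. Cell $j$ joins $z_{j-1}$ to $z_j$ as follows.

\begin{enumerate}
\item \emph{Network 1} ($\ell=1$, $\tau_0=h$). All terminals are hospital vertices. The cell is one resistor of conductance $h^2$ carrying $U_j$, present only in type $j$.

\item \emph{Network 2} ($\ell=1$, $\tau_0=v$). Even terminals are hospital vertices, and odd terminals are device vertices. The cell is one resistor of conductance $v^2$ carrying $U_j$.

\item \emph{Network 3} ($\ell\in\{1,w\}$, $\tau_0=hv$). All terminals are hospital vertices. A \emph{shortcut} $z_{j-1}\to z_j$ of conductance $h^2v^2$ carries $U_j$ and is present only in type $j$. A \emph{detour} $z_{j-1}\to y_{j,1}\to\dots\to y_{j,\ell}\to z_j$ passes through $\ell$ device vertices. Its resistors carry $G_{j,1},\dots,G_{j,\ell},I$, in this order. The first and last have conductance $v^2$, and the others have conductance $v^2\ell$. The first, called the \emph{entry}, is present only in type $j+1$.

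\item \emph{Network 4} ($\ell=\min\{h,w\}$, $\tau_0=vw$). All terminals are device vertices. A shortcut of conductance $v^2w^2$ carries $U_j$ and is present only in type $j$. A detour through $\ell-1$ further device vertices has $\ell$ resistors of conductance $v^2w^2/\ell$, carrying $G_{j,1},\dots,G_{j,\ell}$. In addition, each terminal is joined to its own hospital vertex by a resistor of conductance $v^2$ carrying $I$.
\end{enumerate}

We turn a network with $\nu$ vertices into data. Put $N=\lfloor d/\nu\rfloor$, and give each vertex $z$ a block $\theta_z\in\R^N$ on its side of the model. Let $\kappa'\in[1,\kappa_f]$ be finite; it is chosen in Lemma~\ref{lem:error}.

A resistor $z\to z'$ with conductance $\gamma$ and matrix $O$ gives $N$ records with loss $t^2/2$. Their features are the rows of the map $\theta\mapsto\sqrt{K_m\gamma}\,(\theta_{z'}-O\theta_z)$. For the entries of Network~3, we instead use $\sqrt{K_m\gamma}\,(O^{\mathrm T}\theta_{z'}-\theta_z)$, so that only the devices see $O$.

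Each terminal $z_j$ gives $N$ records, whose features are the rows of $\theta\mapsto\sqrt{K_m}\theta_{z_j}$ and whose losses are $(t-y)^2/(2\kappa')$. The label is $y=\sqrt{K_m}$ for the first row of $z_0$, and $y=0$ otherwise. Each unused coordinate $i$ gives one record with feature $\sqrt{K_m}e_i$ and loss $t^2/2$. Each type has at most $2\nu$ resistors, so there are at most $4d$ records per group. We pad to $K_m=4d$ with zero records. All losses are public and satisfy Assumption~\ref{as:loss}.

\begin{lemma}\label{lem:valid}
After a public rescaling of the device blocks, every instance above satisfies Assumption~\ref{as:data} with $\mu=1$.
\end{lemma}
\begin{proof}
The shortcut and the detour of a cell carry the same product. So there are orthogonal matrices $O_z$, with $O_{z_0}=I$, such that every resistor $z\to z'$ carries $O_{z'}O_z^{\mathrm T}$. In the variables $O_z^{\mathrm T}\theta_z$, the used part of $H_m$ is a sum of $N$ copies of
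\[
\mathcal E_m(x)=\sum_{\text{resistors of group }m}\gamma\,(x_{z'}-x_z)^2+\sum_{j=0}^kx_{z_j}^2 .
\]
This form is positive definite, because every vertex is connected to a terminal in each type. The change of variables respects the two sides, so it suffices to check the scalar forms. By Cauchy--Schwarz, a squared potential difference is at most the resistance of a connecting path times the energy of that path.

(a) We bound the form of either type by a multiple of the other. In Network~1 the resistors of each type form a matching, so $1+2h^2$ suffices. In Network~2 the types coincide. In Network~3 a full detour has resistance at most $3/v^2$. Hence the shortcut energy is at most $3h^2$ times the detour energy in the other type. The shortcut and the detour without its entry also form a path of resistance at most $3/v^2$. Hence the entry energy is at most $3$ times the energy of that path. So $1+3h^2$ suffices. In Network~4 the detour has resistance $\ell^2/(v^2w^2)$, so $1+\ell^2\le1+h^2$ suffices. All these constants are at most $25h^2\le\kappa_H$.

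(b) Every resistor between the two sides has conductance $v^2$ and has a terminal endpoint $z$. Each terminal meets at most two of them. The form of $D_m-H_m$ is the sum of $2v^2x_zx_{z'}$ over these resistors. Since $2x_zx_{z'}\le3x_z^2+(x_z-x_{z'})^2$, this sum is at most $6v^2\mathcal E_m(x)$. Finally, $1+6v^2\le\kappa_V$.

(c) Let $\mathcal D_m$ be the restriction of $\mathcal E_m$ to the device vertices, with hospital values set to zero. We find public $s_z>0$ with
\[
\sum_zs_z^2x_z^2\le\mathcal D_m(x)\le25w^2\sum_zs_z^2x_z^2 .
\]
For the upper bounds we use $(x_z-x_{z'})^2\le2x_z^2+2x_{z'}^2$. Network~1 has no device vertices. In Network~2, $\mathcal D_m$ is diagonal and we take $s_z^2=1+2v^2$.

In Network~3, each $x_{y_{j,i}}^2$ is at most $2/v^2$ times the part of $\mathcal D_m$ in cell $j$. Also $\mathcal D_m(x)\le4v^2\ell\sum_zx_z^2$. So $s_z^2=v^2/(2\ell)$ works, with ratio $8\ell^2\le8w^2$.

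In Network~4, take $s_z^2=v^2/3$ at terminals and $s_z^2=v^2/(3\ell)$ at detour vertices. Let $E_j$ be the detour energy of cell $j$. Since $\ell\le w$, every detour vertex $y$ of that cell has $x_y^2\le2x_{z_j}^2+2E_j/v^2$. Thus
\[
\sum_zs_z^2x_z^2\le v^2\sum_jx_{z_j}^2+\tfrac23\sum_jE_j\le\mathcal D_m(x).
\]
In the other direction, the coefficient is at most $5v^2w^2$ at terminals and $4v^2w^2/\ell$ at detour vertices. The ratio is at most $15w^2$.

Using $s_z\theta_z$ as the device variables now gives (c) with $\mu=1$.
\end{proof}

The rescaling does not affect (a), (b), the error, $\|\theta^*\|_H$, or what any party knows. We continue in the unscaled variables.

\begin{lemma}\label{lem:error}
For an absolute $\varepsilon_0>0$ and all $\varepsilon\le\varepsilon_0$, each network admits a choice of $\kappa'$ and of even integers $4\le k_0<k$, both $\Theta(\tau_0T)$, with the following property. Suppose that, for every even $j\in(k_0,k]$, the block $\hat\theta_{z_j}$ is a function of a variable $Y_j$ with $\varphi(q_j\mid Y_j)\le\frac12$. Then $\E[F(\hat\theta)-F(\theta^*)]>\varepsilon\|\theta^*\|_H^2$, where $\|\theta^*\|_H$ does not depend on the factors.
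\end{lemma}
\begin{proof}
Put $c_1=e^{-8}/32$, $\varepsilon_0=c_1e^{-12}$, $\kappa'=\min\{\kappa_f,\varepsilon_0/\varepsilon\}$ and $L=\ln(c_1/(\varepsilon\kappa'))\ge12$. Then $\sqrt{\kappa'}L=\Theta(T)$. Indeed, if $\kappa'=\kappa_f$, then $L=\Theta(\ln(1+(\varepsilon\kappa_f)^{-1/2}))$. Otherwise $L=12$, and both sides are $\Theta(\varepsilon^{-1/2})$.

Average the two types and minimize over the non-terminal vertices. Each cell becomes one resistor, with an effective conductance $\sigma$ that is the same for all cells. The shortcut contributes half of its conductance. The detour adds at most $v^2$ in Network~3 and $v^2w^2/\ell^2$ in Network~4. In all four networks, $\tau_0^2/2\le\sigma\le\tau_0^2$. The variables $O_z^{\mathrm T}\theta_z$ separate the $N$ coordinates, and only the first has a nonzero label. Hence $\theta^*_{z_j}=x_jq_j$, where $x$ minimizes
\[
\frac\sigma2\sum_{j=1}^k(x_j-x_{j-1})^2+\frac1{2\kappa'}\Big((x_0-1)^2+\sum_{j=1}^kx_j^2\Big).
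\]

Define $\omega$ by $2\sinh(\omega/2)=(\sigma\kappa')^{-1/2}$. Then $\omega\le1$ and $1/\omega=\Theta(\tau_0\sqrt{\kappa'})$. Set
\[
k_0=2\lfloor L/(6\omega)\rfloor,\qquad k=k_0+2\lceil1/\omega\rceil.
\]
These have the stated sizes, and $2k_0\omega<L$ and $k\omega\le k_0\omega+4$.

The optimality equations give $x_j\propto\cosh((k+\frac12-j)\omega)$, and their sum gives $\sum_jx_j=1$. Therefore $x_0e^{-j\omega}\le x_j\le2x_0e^{-j\omega}$. Summing the upper bounds gives $x_0\ge\omega/4$. Moreover, $H\preceq\kappa'\nabla^2F$ and $F(0)-F(\theta^*)=x_0/(2\kappa')$. It follows that $\|\theta^*\|_H^2\le x_0$.

Let $q'$ be a uniform unit vector independent of $Y_j$. By the symmetry $q'\mapsto-q'$, we have $\E|\hat\theta_{z_j}-x_jq'|\ge x_j$. The hypothesis then gives $\E|\hat\theta_{z_j}-x_jq_j|\ge x_j/2$. There are at least $1/\omega$ even indices in $(k_0,k]$. Keeping only their terminal terms in the quadratic $F(\hat\theta)-F(\theta^*)$, we obtain
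\[
\E[F(\hat\theta)-F(\theta^*)]\ge\frac1{2\kappa'}\cdot\frac1\omega\cdot\frac{x_0^2e^{-2k\omega}}4
\ge\frac{c_1x_0}{\kappa'}e^{-2k_0\omega}>\frac{c_1x_0}{\kappa'}e^{-L}=\varepsilon x_0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Here $h,v,w$ have their meaning from Section~\ref{sec:model}. The hospital part of each vector is stored at the hospitals, and its device part at the edge nodes. We write costs as triples of global, exchange and local rounds.

A product with $A_m$ or $A_m^{-1}$ is free. A product with $C_m$ costs $(0,0,1)$. An average over groups costs $(1,0,0)$.

A product with $H_m$, or a gradient of the loss of group $m$, costs $(0,1,2)$. In the first local round, device $n$ places $\langle x_2^{(m,n)},\theta_2\rangle$ in coordinate $n$ of its reply. The hospital and the edge node then exchange their $K_m$ partial scores. In the second local round the edge node broadcasts the full scores, and each device returns the appropriate multiple of its features.

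The calls to $\Cheb$ use three intervals.
\begin{itemize}
\item For $C_m$ or $C$ with preconditioner $I$, the interval is $[\mu,\kappa_W\mu]$.
\item Let $(\Phi_m)$ be one of $(H_m)$, $(D_m)$ and $(A_m)$, with average $\Phi$. Taking diagonal blocks in (a) gives $\Phi\preceq\kappa_H\Phi_m$. By operator convexity and monotonicity of the inverse, $\Phi^{-1}\preceq\sum_mp_m\Phi_m^{-1}\preceq\kappa_H\Phi^{-1}$. So an average of approximate inverses has interval $[\frac12,\frac32\kappa_H]$.
\item We have $\frac12H_m\preceq D_m\preceq\kappa_VH_m$, and the same holds for $H$ and $D$. So an approximate inverse of the block diagonal has interval $[1/(2\kappa_V),3]$ for the full matrix.
\end{itemize}
By Lemma~\ref{lem:cheb}, $S$ is an approximate inverse of $H$ in all three orders. We now count rounds up to constants. Applying $S_m$ costs $(0,0,w)$.

In order~1, the inner inverse costs $(0,v,vw)$, so $S$ costs $h(1,v,vw)=r_1$. In order~2, the inverse of $D$ costs $(h,0,hw)$, so $S$ costs $v(h,1,hw)=r_2$. In order~3, the inverses of $A$ and $C$ cost $(h,0,0)$ and $(w,0,w)$, so $S$ costs $v(h+w,1,w)=r_3$.

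Since $\frac23H\preceq S^{-1}\preceq2H$, the objective is $\frac32$-smooth in the norm of $S^{-1}$. For a convex $L$-smooth function, $n$ steps of Nesterov's method from $\theta^0$ leave error at most $2L\|\theta^0-\theta^*\|^2/(n+1)^2$~\cite[Theorem~4.4]{BT}. Here this is at most $6\|\theta^0-\theta^*\|_H^2/n^2$. That settles the case $\varepsilon\kappa_f\ge1$.

Otherwise, each epoch ends with error at most $\|\theta^0-\theta^*\|_H^2/(8\kappa_f)$. Since $\nabla^2F\succeq H/\kappa_f$, each epoch also divides the squared $H$-distance to $\theta^*$ by at least $4$. The stated number of epochs therefore suffices. In both cases there are $O(T)$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix a network, choose its parameters by Lemma~\ref{lem:error}, and draw the factors at random. By averaging, we may fix the random coins of the protocol. We have $\nu=O(k\ell)$ and $k\ell=O(hvwT)$. For small $c$, it follows that $N\ge4$ and $N=\Omega(d/(k\ell))$. Let $B$ be the traffic.

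\emph{Making the messages public.} We use Networks~1, 2 and 3 with $\ell=1$ to prove~\eqref{eq:two}. There we give each edge node the data of its devices, so it can simulate local rounds by itself. We record the global and exchange messages, and $\bar B\le B$. Since $k=O(hvT)$, the budget $c\,d^2/(hvT)^4$ ensures $k\delta\le\frac12$ in Lemma~\ref{lem:chase}. This budget exceeds the one in the first part of the theorem.

We use Network~3 with $\ell=w$ and Network~4 to prove~\eqref{eq:three}. There we call the devices of one group that hold the rows of one resistor a \emph{team}. In each local round, we record the broadcast and the sum of each team's replies. The remaining devices hold only public data, so their replies need not be recorded. We also record all global and exchange messages. This transcript determines everything that any party receives, and $\bar B=O(k\ell B)$. Thus
\[
k\delta=O\big((k\ell)^{3/2}\sqrt B\,N^{-3/4}\big)=O\big((k\ell)^{9/4}\sqrt B\,d^{-3/4}\big).
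\]
This is at most $\frac12$ when $B\le c\,d^{3/2}/(hvwT)^5$ and $c$ is small.

\emph{Counting pieces.} Call a consecutive set of rounds a \emph{piece} if its messages can be listed as an even-numbered phase followed by an odd-numbered phase. We claim that any division of the protocol into $p$ pieces has
\begin{equation}\label{eq:pieces}
p\ge k_0/2.
\end{equation}
Otherwise, the whole transcript $\Pi$ fits into phases $2,\dots,k_0$. For even $j\in(k_0,k]$, let $Y_j$ consist of $\Pi$, $\mathcal C_{<j}$ and all odd cells. Lemma~\ref{lem:chase} gives $\varphi(q_j\mid Y_j)\le\frac12$.

In Networks~1--3, the block $\hat\theta_{z_j}$ is output by hospital $1$, whose data depend only on odd cells. In Network~4, it is output by edge node $1$, which has no data. In each case it is a function of $Y_j$. Lemma~\ref{lem:error} then contradicts $\varepsilon$-accuracy, which proves~\eqref{eq:pieces}.

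Since $k_0\ge4$, any bound $p\le2u+1$ now gives $u\ge k_0/8=\Omega(\tau_0T)$. It remains to find the pieces. A single round is a piece whenever each sender's data depend on cells of one parity. We list the senders with odd cells first, and all messages are free.

\emph{Network 1.} A group of type $j$ knows only cells of the parity of $j$. Each global round is a piece. In a stretch without global rounds, the groups do not interact. We list all messages of type~1 groups and then all messages of type~2 groups, so the stretch is a piece. Hence $p\le2R_g+1$ and $R_g=\Omega(hT)$.

\emph{Network 2.} Hospitals know only odd cells, and edge nodes know only even cells. Each exchange round is a piece. So is each stretch without exchange rounds, since the two sides do not interact in it. Hence $p\le2R_e+1$ and $R_e=\Omega(vT)$.

\emph{Network 3 with $\ell=1$.} Hospitals of type~1 and edge nodes of type~2 know only odd cells. Hospitals of type~2 and edge nodes of type~1 know only even cells. Each global or exchange round is a piece. Hence $R_g+R_e=\Omega(hvT)$, which completes~\eqref{eq:two}.

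\emph{Network 4, local rounds.} Hospitals and edge nodes hold only public data, and each team depends on one cell. Each local round is a piece, and so is each stretch without local rounds. Hence $p\le2R_l+1$ and $R_l=\Omega(vwT)$.

\emph{Network 3 with $\ell=w$, and Network 4.} Each global round is a piece. Consider a stretch with no global round, at most $\ell-1$ local rounds, and any number of exchange rounds. The groups do not interact in it, so we may list all messages of type~1 groups first, in time order.

In these groups, the data of each hospital depend only on odd cells, and edge nodes have no data. A team either depends on an odd cell or holds a single factor of an even cell, because even shortcuts are absent from type~1. The teams of the second kind form one batch in each local round. All other messages are free in an even-numbered phase. So this list is an even-numbered phase. By symmetry, the messages of type~2 groups form an odd-numbered phase, and the stretch is a piece.

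Cutting the schedule into such stretches and single global rounds gives
\[
p\le2R_g+1+\frac{R_l}{\ell-1}\le2\Big(R_g+\frac{R_l}\ell\Big)+1.
\]
Network~3 therefore gives $R_g+R_l/w=\Omega(hvT)$, and Network~4 gives $R_g+R_l/\min\{h,w\}=\Omega(vwT)$. Use the first bound when $h\ge w$ and the second when $h<w$. This completes~\eqref{eq:three}. Returning to the original values of $h,v,w$ changes only the absolute constants.
\end{proof}

\end{document}
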